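# Finding Hiding Spots in Polygons with Holes: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent hiding among obstacles wants to minimize the area from which it can be seen. The main theorem of Banzal, Cortés and Martínez [1] states that their Normalized Descent (Norcent) algorithm converges almost surely to the local minimizers of this area. We show that the theorem is false as stated: with one triangular obstacle, every run from an open set of initial points stays away from the only local minimizer. We then add a rejection test and one random sample to each iteration, and prove the intended conclusion in about a page. The proof uses only semicontinuity and the Borel–Cantelli lemmas. At reflex vertices the area must be replaced by its lower limit, since otherwise local minimizers need not exist.

## 1. Introduction

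When the position of an adversary is unknown, the area from which an agent is visible is a natural measure of its exposure. This area is a non-smooth, non-convex function of the agent's position, so a descent method may settle at a stationary point that is not a hiding spot. This paper asks what it takes to exclude that outcome, and how briefly it can be proved.

**Literature Review.** The visible area was studied by Ntafos and Tsoukalas [13]. Ganguli, Cortés and Bullo [9] established its Lipschitz regularity in simple polygons. The work [1] extends this analysis to polygons with holes and proposes the Norcent algorithm. Its convergence argument combines a partition of the free space, derivative formulas, a four-case "non-stopping" theorem, and Nurminskii's convergence criterion [12]. We know of no other proof or published correction.

General results on subgradient methods give convergence to stationary points [7, 12]. Li [10] and Li and Hu [11] show that bounded noise need not prevent convergence to a non-minimizer. Their examples rely on cycles of a rescaled iteration. Ours realizes a familiar one-sided degenerate saddle as a visibility metric.

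The remedy we use is not new. Keeping a random trial point when it improves the cost is classical random search [15], which Pogu and Souza de Cursi [14] combine with gradient steps. Uniform sampling in a ball of fixed radius appears in [2]. Closest to our argument is the covering step of Audet, Bouchet and Bourdin [3], which turns exploration of such a ball into local optimality. In their direct search method the costs decrease by construction. Norcent is non-monotone, so we need an additional estimate for increases that are not summable.

**Statement of Contributions.** We cannot prove the theorem of [1] as stated, because it is false (Theorem 5.1). We prove two corrections instead.

- Theorem 5.4 keeps almost sure convergence to local minimizers and amends the algorithm. It covers non-convex domains, all admissible stepsizes, non-isolated minimizers and arbitrary saddles.
- Theorem A.1 keeps the Norcent iteration, run with generalized gradients, and weakens the conclusion to stationarity. It covers convex domains without reflex vertices.

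We also give a one-paragraph proof of the Lipschitz regularity theorem of [1]. No result of [1] is used, and Theorems 5.1 and 5.4 do not depend on the appendix.

## 2. Preliminaries

### 2.A. Notation

We write $\mathbb B_r(x)$ for an open disk, $[x,y]$ for a closed segment, $\mu$ for area, and $\Delta$ for symmetric difference. The one-sided directional derivative of $f$ is $Df(x;e)$. For locally Lipschitz $f$, the generalized gradient $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. A point $x$ is *stationary* if $0\in\partial f(x)$.

### 2.B. Convexity and Probability

A set $C$ is *locally convex* at $x\in C$ if $C\cap\mathbb B_r(x)$ is convex for some $r>0$. We use two classical results.

- *Tietze's theorem* [16]. A closed connected subset of $\mathbb R^2$ that is locally convex at each of its points is convex.
- *Lévy's Borel–Cantelli lemma* [8, Theorem 4.3.4]. If the events $A_k$ are adapted to a filtration $(\mathcal G_k)$, then almost surely infinitely many of them occur whenever $\sum_k\mathbb P(A_{k+1}\mid\mathcal G_k)=\infty$.

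### 2.C. Visibility in Polygonal Environments

The *free space* $\mathcal F$ is a compact polygon $Q$ with the interiors of finitely many polygonal obstacles removed. The *visibility region* of $x\in\mathcal F$ is the closed set
$$S(x)=\{z:[x,z]\subset\mathcal F\}.$$

Let $R$ be the finite set of vertices at which $\mathcal F$ is not locally convex. We call these *reflex vertices*. This is the usual notion when the boundary polygons are simple and disjoint. If they touch, $R$ also includes the pinch points.

## 3. Problem Formulation

The agent moves in a compact polygonal domain $D_1\subset\mathcal F$, which is the closure of its interior. The adversary lies in a polygonal region $D_2\subset\mathcal F$. The *visibility metric* and its *augmented* version on $\mathbb R^2$ are
$$V(x)=\mu(S(x)\cap D_2),\qquad \mathcal V(x)=V(\Pi(x))+\|x-\Pi(x)\|,$$
where $\Pi(x)$ is a measurably chosen nearest point of $D_1$. Let $\Gamma$ be the set of local minimizers of $V$ on $D_1$.

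Positive sequences $a_k,b_k,\delta_k$ are *admissible* if they decrease to $0$ and
$$\sum a_k=\infty,\qquad\sum a_k^2<\infty,\qquad\sum b_k^2=\infty,\qquad\delta_0<1.$$
The Norcent algorithm computes $\nu_k=(D\mathcal V(x_k;e_1),D\mathcal V(x_k;e_2))$ and sets $x_{k+1}=y_k$, where
$$
y_k=\begin{cases}x_k-b_k\xi_k,&\text{if }x_k\in D_1\text{ and }\|\nu_k\|\le\delta_k,\\ x_k-a_k\nu_k/\|\nu_k\|,&\text{otherwise.}\end{cases}\tag{3.1}
$$
Here $\xi_k$ is a fresh uniform random unit vector. The pseudocode in [1] also halts when consecutive values are close. We omit this test because convergence concerns infinite runs. Our counterexample holds with or without it.

The theorem "Convergence of Norcent algorithm" in [1, Section 5.C] asserts that
$$\operatorname{dist}(x_k,\Gamma)\to0\quad\text{with probability one.}\tag{3.2}$$
We address three questions.

- **Q1 Regularity:** Which continuity properties does $V$ have?
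- **Q2 Validity:** Does the Norcent algorithm satisfy (3.2)?
- **Q3 Correction:** What change secures convergence to local minimizers?

## 4. How Does the Visibility Metric Vary with the Observer?

We begin with Q1. The first lemma is all the geometry that the convergence argument needs.

**Lemma 4.1 (Upper semicontinuity).** *The function $V$ is upper semicontinuous on $\mathcal F$.*

*Proof.* Let $x_n\to x$ in $\mathcal F$. If $[x_n,z]\subset\mathcal F$ for infinitely many $n$, then $[x,z]\subset\mathcal F$, since $\mathcal F$ is closed. Thus $\limsup_n\mathbf 1_{S(x_n)}\le\mathbf 1_{S(x)}$. Integrate over $D_2$ and apply the reverse Fatou lemma. ∎

The next result confines the discontinuities of $V$ to $R$. Applying Tietze's theorem inside a triangle is a device from convex geometry; see Valentine [17].

**Theorem 4.2 (Lipschitz regularity).** *Let $p\in\mathcal F\setminus R$. Choose $r>0$ such that $\mathcal F\cap\mathbb B_r(p)$ is convex and $R\cap\mathbb B_{2r}(p)=\varnothing$. Then, for all $x,y\in\mathcal F\cap\mathbb B_r(p)$,*
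$$|V(x)-V(y)|\le\mu(S(x)\,\Delta\,S(y))\le\frac{|R|\,(\operatorname{diam}\mathcal F)^2}{2r}\,\|x-y\|.$$

*Proof.* The first inequality is immediate. Let $z\in S(x)\setminus S(y)$, let $T$ be the convex hull of $\{x,y,z\}$, and let $C$ be the component of $\mathcal F\cap T$ containing $[y,x]\cup[x,z]$. If $T\cap R$ were empty, $C$ would be closed, connected and locally convex. It would then be convex and contain $[y,z]$, contrary to $z\notin S(y)$. So some $w\in R$ lies in $T$. Since $w\notin[x,y]$, the point $z$ lies in the circular sector of radius $\operatorname{diam}\mathcal F$ with apex $w$ and directions $\{w-x':x'\in[x,y]\}$. The angle of this sector is at most $\|x-y\|/r$, because $\operatorname{dist}(w,[x,y])\ge r$. By symmetry the same $|R|$ sectors cover $S(y)\setminus S(x)$. Summing their areas gives the bound. ∎

To handle reflex vertices, define the lower envelope
$$V_*(x)=\lim_{r\downarrow0}\ \inf_{D_1\cap\mathbb B_r(x)}V,\qquad x\in D_1,$$
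and let $\Gamma_*$ be its set of local minimizers on $D_1$. By Theorem 4.2, $V_*=V$ on the relatively open set $D_1\setminus R$. Hence
$$\Gamma_*\setminus R=\Gamma\setminus R.\tag{4.1}$$

## 5. Finding Best Hiding Spots

### 5.A. A Counterexample

The answer to Q2 is negative. Let $Q=[-15,15]^2$, and let the only obstacle be the triangle with vertices $(0,0)$, $(3,-\tfrac12)$, $(6,0)$. Take $D_1=[-1,1]\times[3,4]$, which is convex and contains no reflex vertex. Let $D_2$ be the polygon with consecutive vertices
$$(-1,-1),\ (-1,-2),\ (0,-3),\ (1,-2),\ (1,-3),\ (14,-3),\ (14,-1).$$

**Theorem 5.1 (Failure of convergence to local minimizers).** *In this environment $\Gamma=\{(-1,3)\}$. For all admissible parameters with $a_0\le1$ and all $x_0\in[0,1)\times[3,4]$, the Norcent algorithm never takes a random step, and $\operatorname{dist}(x_k,\Gamma)\ge1$ for every $k$.*

*Proof.* *(Computing the metric):* Let the observer be at $(s,t)\in D_1$ and put $\sigma=s/t$, so $|\sigma|\le\frac13$. Write the points of $D_2$ as $(u,-h)$. The sightlines through $(0,0)$ and $(6,0)$ are
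$$u=-\sigma h\qquad\text{and}\qquad u=6+(6-s)h/t.$$
The obstacle lies between them and hides exactly the part of $D_2$ strictly between them. The visible area on the right is
$$\int_1^3\Big(8-\frac{(6-s)h}{t}\Big)\,dh=16-\frac{24}t+4\sigma.$$

The visible area on the left is $\frac32$ when $\sigma=0$. In general, the left sightline leaves $D_2$ at $|u|=3|\sigma|/(1+|\sigma|)<1$. The part of $D_2$ between this sightline and the axis $u=0$ is the difference of two triangles with apex at the origin. Their areas are $\frac92|\sigma|/(1+|\sigma|)$ and $\frac12|\sigma|$. This part is lost if $\sigma>0$ and gained if $\sigma<0$, so the visible area on the left is
$$\frac32-\frac92\,\frac{\sigma}{1+|\sigma|}+\frac\sigma2.$$
Adding the two areas gives
$$V(s,t)=\frac{35}2-\frac{24}t+\frac92\,\psi\Big(\frac st\Big),\qquad\psi(\sigma)=\sigma-\frac{\sigma}{1+|\sigma|}.$$

*(Locating the minimizer):* The derivative $\psi'(\sigma)=1-(1+|\sigma|)^{-2}$ is continuous, positive for $\sigma\ne0$, and at most $\min\{1,2|\sigma|\}$. Therefore, on $D_1$,
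$$0\le\partial_sV\le\frac{9|s|}{t^2}\le|s|,\qquad\partial_tV\ge\frac{24-9/2}{16}>1.\tag{5.1}$$
Moreover $V$ is strictly increasing in each variable, so $\Gamma=\{(-1,3)\}$.

*(An invariant strip):* Suppose $x_k=(s,t)$ with $0\le s<1$ and $t\in\mathbb R$. Let $\bar t$ be the point of $[3,4]$ nearest to $t$. On the strip $|s|<1$ we have $\mathcal V(s,t)=V(s,\bar t)+|t-\bar t|$.

By (5.1), the first coordinate of $\nu_k$ lies in $[0,s]$. The second is $-1$ if $t<3$, is $\partial_tV>1$ if $3\le t<4$, and is $1$ if $t\ge4$. Thus $\|\nu_k\|\ge1>\delta_k$, and the gradient step is taken. The first coordinate of $x_{k+1}$ then lies in $[(1-a_k)s,\,s]\subset[0,1)$.

By induction, all iterates have non-negative first coordinate, so they remain at distance at least $1$ from $(-1,3)$. ∎

**Remark 5.2 (Where the original argument fails).** In this example each $\nu_k$ is a limit of gradients, and $(0,3)$ is the only stationary point with $0\le s<1$. Theorem A.1 therefore gives $x_k\to(0,3)\notin\Gamma$, contradicting the non-stopping theorem of [1].

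Case 2 of its proof assumes that the random step is taken wherever *some* generalized gradient is small, whereas (3.1) tests only $\nu_k$. It treats the remaining points as in Case 1, which needs the nearby gradients to lie in a cone of aperture less than $\pi$. Near $(0,3)$, the gradients on the two sides of $t=3$ tend to opposite directions.

**Remark 5.3 (Local minimizers need not exist).** Add a second obstacle with vertices $(-1,3)$, $(-1,5)$, $(-3,5)$. Add the rectangle $P=[-4,-3]\times[\frac72,4]$ to $D_2$, attached by a corridor of zero width if connectedness is desired.

The old sightlines lie in $u\ge-1$ and are unaffected. The corner $(-1,3)$ sees all of $P$. A segment from any other point of $D_1$ to $P$ meets $u=-1$ at a height in $(3,4]$, and so enters the new obstacle. Thus $V$ changes only at $(-1,3)$, where it rises by $\frac12$. Now $\Gamma=\varnothing$, and no algorithm can satisfy (3.2). This is why we use $\Gamma_*$ when $D_1$ contains reflex vertices.

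### 5.B. The Corrected Theorem

We turn to Q3. Fix a radius $\rho>0$, as small as desired. Fix also non-increasing tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\log k\to0$. They need not be summable. For example, $\varepsilon_k=\sqrt{a_k}$ is allowed, since $(k+1)a_k^2\le\sum_ja_j^2$ gives $a_k=O(k^{-1/2})$.

> **Norcent Algorithm with Probing.** Given $x_0\in\mathbb R^2$, repeat for $k=0,1,\dots$
>
> 1. Compute the Norcent step $y_k$ from (3.1). If it is undefined, put $y_k=x_k$.
> 2. If $\mathcal V(y_k)>\mathcal V(x_k)+\varepsilon_k$, reset $y_k=x_k$.
> 3. Draw $z_k$ uniformly from $\mathbb B_\rho(\Pi(x_k))$, using fresh randomness. Set $x_{k+1}=z_k$ if $\mathcal V(z_k)<\mathcal V(y_k)$, and $x_{k+1}=y_k$ otherwise.

**Theorem 5.4 (Almost sure convergence to local minimizers).** *For every environment, all admissible parameters and every $x_0$, the algorithm with probing satisfies the following with probability one. The values $\mathcal V(x_k)$ converge, the iterates are bounded, and every limit point lies in $\Gamma_*$. Consequently $\operatorname{dist}(x_k,\Gamma_*)\to0$. If $D_1$ contains no reflex vertex, then (3.2) holds.*

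*Proof.* Write $v_k=\mathcal V(x_k)$ and $p_k=\Pi(x_k)$. By construction,
$$v_{k+1}\le\min\{v_k+\varepsilon_k,\ \mathcal V(z_k)\}.\tag{5.2}$$

*(A uniform chance of descent):* Cover $D_1$ by finitely many non-empty sets $U_i$, each the intersection of $D_1$ with an open disk of radius $\rho/2$. Put $m_i=\inf_{U_i}V$.

If $c>m_i$, the set $\{z\in U_i:V(z)<c\}$ is non-empty. It is relatively open in $D_1$ by Lemma 4.1, so it has positive area. It is contained in $\mathbb B_\rho(p_k)$ whenever $p_k\in U_i$. As there are finitely many $i$, (5.2) gives for each $c$ a constant $q_c\in(0,1)$ such that
$$\mathbb P(v_{k+1}<c\mid x_0,\dots,x_k)\ge q_c\quad\text{whenever }p_k\in U_i\text{ and }m_i<c.\tag{5.3}$$

*(The values converge):* Let $c<c'$ be rationals such that $[c,c']$ contains no $m_i$. If $v_k\le c'$ and $p_k\in U_i$, then $m_i\le V(p_k)\le c'$. Hence $m_i<c$, and (5.3) applies. Put $J_n=\lceil2q_c^{-1}\log n\rceil$. By successive conditioning, the event
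$$E_n=\{v_n,\dots,v_{n+J_n}\in[c,c']\}$$
has probability at most $(1-q_c)^{J_n}\le n^{-2}$. So almost surely, for every such pair $(c,c')$, only finitely many $E_n$ occur.

On this event, suppose $\liminf v_k<\limsup v_k$, and choose such a pair strictly between the two limits. There are then arbitrarily large $n$, and $j\ge n$, with
$$v_{n-1}<c,\qquad v_n,\dots,v_j\ge c,\qquad v_j>c'.$$
By (5.2), the values $v_n,\dots,v_{n+J_n}$ are at most $c+(J_n+1)\varepsilon_{n-1}$. This is less than $c'$ for large $n$, since $\varepsilon_{n-1}\log n\to0$. Hence $j>n+J_n$ and $E_n$ occurs, a contradiction. So $v_k$ converges to some $\ell\in[0,\infty]$.

*(The limit points are local minimizers):* Call $U_i$ *recurrent* if $p_k\in U_i$ infinitely often. By (5.3) and Lévy's lemma, almost surely the following holds: for each recurrent $U_i$ and each rational $c>m_i$, we have $v_{k+1}<c$ infinitely often. Thus $\ell\le m_i$ for every recurrent $U_i$.

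For all large $k$ the point $p_k$ lies in a recurrent set. Therefore $\ell$ is finite and
$$\ell\le V(p_k)\le V(p_k)+\|x_k-p_k\|=v_k\to\ell.$$
It follows that $V(p_k)\to\ell$ and $\|x_k-p_k\|\to0$. In particular the iterates are bounded, and each limit point $x^*$ is a limit point of $(p_k)$. Any $U_i$ containing $x^*$ is relatively open, hence recurrent, and
$$V_*(x^*)\le\ell\le m_i\le V_*(z)\qquad\text{for all }z\in U_i.$$
So $x^*\in\Gamma_*$. The last assertion follows from (4.1). ∎

In the setting of the counterexample, and with the usual stepsizes, the probe is the only change needed.

**Corollary 5.5 (Convergence without rejection).** *Suppose $D_1$ is convex and contains no reflex vertex, and $b_k\log k\to0$. Then (3.2) holds for the algorithm with probing even if Step 2 is deleted.*

*Proof.* By Theorem 4.2 and compactness, $V$ is Lipschitz on $D_1$. Since $\Pi$ is non-expansive, $\mathcal V$ is Lipschitz on $\mathbb R^2$, with some constant $L$. The tolerances $\varepsilon_k=L\max\{a_k,b_k\}$ are allowed, and with them Step 2 never acts. ∎

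**Remark 5.6 (Scope).** The guarantee comes from the probe, whose radius does not shrink. The proof makes no use of the gradient direction and gives no rate. It applies to any bounded, non-negative, upper semicontinuous cost on $D_1$. Taking the cost $\mu(D_2)-V$ gives the corresponding result for surveillance when $D_1\cap R=\varnothing$.

## 6. Conclusions

Randomizing only when the computed gradient is small does not avoid non-smooth saddles, because the gradient can stay large all around them. One probe per iteration, together with a bound on increases of the cost, does avoid them. Climbing through a band of costs takes more than logarithmically many steps, and at each step the probe has a fixed chance of falling below the band. This observation replaces the partition, the derivative formulas and the case analysis of [1]. We have not determined how fast the probing radius could be allowed to shrink.

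## Appendix A. What Holds Without Probing

Here we run (3.1) with $\nu_k\in\partial\mathcal V(x_k)$, as [1] intends. We state this as a hypothesis because one-sided partial derivatives need not form a generalized gradient: for $|s-t|$ at the origin they give $(1,1)$. The proof follows the method of Nurminskii and Norkin [12].

We use three general facts about a locally Lipschitz semialgebraic function $f:\mathbb R^2\to\mathbb R$.

- **(F1)** The map $\partial f$ is upper semicontinuous, with compact convex values [6].
- **(F2)** As $y\to p$, $f(y)-f(p)-\langle g,y-p\rangle=o(\|y-p\|)$ uniformly in $g\in\partial f(y)$ [4].
- **(F3)** The function $f$ takes finitely many values at stationary points [5].

**Theorem A.1 (Convergence to stationary points).** *Suppose $D_1$ is convex and contains no reflex vertex. Let $x_{k+1}=y_k$ be given by (3.1), with admissible parameters and $\nu_k\in\partial\mathcal V(x_k)$. For every realization, the iterates are bounded, the values $v_k=\mathcal V(x_k)$ converge, and every limit point is a stationary point of $\mathcal V$ in $D_1$. In particular, (3.2) holds if every stationary point is a local minimizer.*

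*Proof.* As in Corollary 5.5, $\mathcal V$ is Lipschitz with some constant $L$.

*(The metric is semialgebraic):* Consider the edges of $Q$, of the obstacles and of $D_2$. Let $W$ be the finite set of their endpoints and crossing points. The lines through pairs of points of $W$ cut the interior of $D_1$ into finitely many open convex cells.

As $x$ moves within one cell, the rays from $x$ through $W$ stay distinct and keep their cyclic order. The open sector between consecutive rays contains no point of $W$, so it is crossed by a fixed list of edges in a fixed order. These edges cut it into pieces, each of which stays inside or outside $\mathcal F$, and inside or outside $D_2$. A piece is visible exactly when it and all nearer pieces lie in $\mathcal F$.

Thus $V$ is a fixed sum of areas of triangles and quadrilaterals whose vertices are rational in $x$. So $V$ is rational on each cell (compare [13]). By continuity, its graph over $D_1$ is the closure of a semialgebraic set. Hence $V|_{D_1}$ and $\mathcal V$ are semialgebraic.

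*(The iterates are bounded):* For $x\notin D_1$, the function $\mathcal V$ grows at unit rate along the ray from $\Pi(x)$ through $x$. Taking limits and convex combinations of gradients gives
$$\langle g,x-\Pi(x)\rangle=\|x-\Pi(x)\|>0\qquad\text{for all }g\in\partial\mathcal V(x).$$
So there are no stationary points outside $D_1$. Put $d_k=\operatorname{dist}(x_k,D_1)$. If $d_k>0$, then $d_{k+1}^2\le\|x_{k+1}-\Pi(x_k)\|^2\le d_k^2+a_k^2$. If $d_k=0$, then $d_{k+1}\le\max\{a_0,b_0\}$. Hence $(d_k)$ is bounded.

*(Descent near a non-stationary point $p$):* By (F1), separation and (F2), there are a unit vector $e$ and $\gamma>0$ with the following property. For all small $r>0$, all $y\in\mathbb B_r(p)$ and all $g\in\partial\mathcal V(y)$,
$$\langle g,e\rangle\ge\gamma,\qquad\mathcal V(y)\le\mathcal V(p)+\langle g,y-p\rangle+\gamma r/16.\tag{A.1}$$
Suppose $\|x_m-p\|\le r/2$, where $m$ is so large that $\delta_m<\gamma$ and $\sum_{k\ge m}a_k^2\le r^2/4$. We claim that, for some $k\ge m$,
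$$x_m,\dots,x_k\in\mathbb B_r(p)\qquad\text{and}\qquad v_k\le\mathcal V(p)-\gamma r/16.\tag{A.2}$$

While the iterates remain in the disk, no random step occurs. So $x_{k+1}=x_k-\lambda_k\nu_k$ with $\lambda_k=a_k/\|\nu_k\|\ge a_k/L$. If $x_m,\dots,x_{n-1}$ lie in the disk, then
$$\gamma\sum_{k=m}^{n-1}\lambda_k\le\langle x_m-x_n,e\rangle\le2r.$$
Since $\sum a_k=\infty$, there is a first exit time $n$. At that time,
$$r^2\le\|x_n-p\|^2=\|x_m-p\|^2+\sum_{k=m}^{n-1}a_k^2+2\sum_{k=m}^{n-1}\lambda_k\langle\nu_k,p-x_k\rangle.$$
The last sum is therefore at least $r^2/4$, while its weights $\lambda_k$ total at most $2r/\gamma$. So some $k\in[m,n)$ has $\langle\nu_k,p-x_k\rangle\ge\gamma r/8$, and (A.1) gives (A.2).

*(Conclusion):* Suppose $(v_k)$ does not converge. By (F3), choose $c<c'$ strictly between its lower and upper limits, with $c$ not a stationary value. There are arbitrarily large $m$, and $j\ge m$, with
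$$v_{m-1}<c,\qquad v_m,\dots,v_j\ge c,\qquad v_j>c'.$$
Along a subsequence of these $m$ we have $x_m\to p$. The steps tend to zero, so $\mathcal V(p)=c$ and $p$ is not stationary.

Apply (A.2) with $Lr<c'-c$. It gives $k\ge m$ with $v_k<c$ and $v_m,\dots,v_k<c'$. The first inequality forces $k>j$ and the second forces $k<j$, a contradiction.

So $(v_k)$ converges, and its limit equals $\mathcal V(p)$ at every limit point $p$. If such a $p$ were not stationary, (A.2) would hold for a fixed $r$ and arbitrarily large $k$, which is impossible. ∎
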